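# UNDECIDABLE PROPERTIES OF THE MINIMUM-NORM GAUSS-NEWTON METHOD, INSIDE AND JUST BEYOND THE KANTOROVICH AND SMALE CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng proved that, under a weak form of Robinson's condition, the minimum-norm Gauss-Newton method for an inclusion $F(x)\in C$ converges if $L\xi\le 1/2$, and that its initial point is an approximate solution in Smale's sense if $\gamma\xi\le(13-3\sqrt{17})/4$. We show that just beyond these constants no verifiable criterion can be both necessary and sufficient. The norm is Euclidean, $C$ is the nonpositive orthant, and Robinson's condition holds at every initial point used. For each $\varepsilon>0$ there is a fixed system of quadratic inequalities in five variables whose convergent rational initial points with $L\xi<1/2+\varepsilon$ are not recursively enumerable. The analogous statement holds for approximate solutions, with one inequality given by a rational function. Undecidability also occurs where the criteria hold with arbitrarily small parameters. Finite termination is undecidable for a fixed quadratic system in three variables, and equality of limits is undecidable for a fixed convex quadratic system in four variables.

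2020 *Mathematics Subject Classification.* 65H10, 90C30; Secondary 03D35, 68Q17.

*Key words and phrases.* Gauss-Newton method, Robinson condition, convergence criterion, approximate solution, finite termination, undecidability.

## 1. Introduction

We study the convex inclusion problem

$$F(x)\in C, \tag{1.1}$$

where $F:\mathbb R^v\to\mathbb R^m$ is smooth and $C$ is a closed convex cone. Its companion is the convex composite problem

$$\min_{x\in\mathbb R^v}h(F(x)), \tag{1.2}$$

where $h$ is convex with $\operatorname{argmin}h=C$. Put $\mathfrak D(x):=\{d: F(x)+F'(x)d\in C\}$. Robinson [16] introduced the following iteration.

**Algorithm $\mathbf A(x_0)$.** Given $x_k$ with $\mathfrak D(x_k)\ne\emptyset$, let $d_k$ be the element of $\mathfrak D(x_k)$ of least Euclidean norm, and put $x_{k+1}=x_k+d_k$.

The algorithm *breaks down* if some $\mathfrak D(x_k)$ is empty. It *terminates* if some $x_k$ solves (1.1), and then the sequence is constant from that index on. The point $x_0$ is an *approximate solution* if $\{x_k\}$ converges to a solution and

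$$\|d_k\|\le 2^{-2^{k-1}}\|d_{k-1}\|\quad\text{for each }k\ge1. \tag{1.3}$$

Li and Ng [13], continuing [10, 11, 12], gave affine invariant criteria in terms of $\xi=\|d_0\|$, a relative Lipschitz modulus $L$ and a conic version $\gamma$ of Smale's invariant [17]. The algorithm converges if $L\xi\le1/2$, and $x_0$ is an approximate solution if

$$\gamma\xi\le\alpha_0:=\frac{13-3\sqrt{17}}4 .$$

Scalar equations show that these constants cannot simply be increased (cf. [18]). Other sufficient conditions use more information about $F$; see for example [1, 4]. One may ask whether such refinements could end in an exact test, at least for problems that miss the criteria only slightly. One may also ask whether the rest of Smale's theory extends to (1.1). For square polynomial equations, for instance, one can decide whether two certified approximate solutions have the same limit [6].

We answer both questions negatively, with $C=\mathbb R^m_-$ and rational data.

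- For one quadratic system in three variables, termination is undecidable in every neighborhood of a solution at which Robinson's condition holds (Theorem 4.1). For one convex quadratic system in four variables, it is likewise undecidable whether the limit is that solution (Theorem 4.2).
- For every $\varepsilon>0$, convergence is not even semidecidable for quadratic systems in five variables with $L\xi<1/2+\varepsilon$. In seven variables it is undecidable on a family of initial points for which the algorithm never breaks down (Theorem 5.2).
- For every $\varepsilon>0$, being an approximate solution is not semidecidable for rational systems in five variables with $\gamma\xi<\alpha_0+\varepsilon$. For quadratic systems the corresponding threshold is $L\xi=4/9$ (Theorem 5.3).

The closest earlier result known to us is that the set of convergent initial points of Newton's method is undecidable in the real number model [2, Chapter 2]. That result rests on the geometry of the set, which is semidecidable, and it does not concern rational inputs.

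Our construction borrows three ideas. The coding of Turing machines by planar piecewise affine maps is due to Moore [15] and to Koiran, Cosnard and Garzon [9]; for error-tolerant simulations see [5]. Piecewise affine maps are realized as solutions of parametric programs in [8]. We select the affine piece by the usual lifting of a Voronoi diagram [3].

The new difficulty is to sustain a computation during quadratic convergence. There, an inequality whose slack is comparable to the last step never becomes active again. We therefore let the algorithm switch among square systems that share a zero and a Jacobian there, so that all branching takes place at second order.

Section 2 fixes notation and recalls the criteria. Section 3 constructs the simulation, and Section 4 draws its consequences inside the criteria. Section 5 applies it to the Kantorovich and Smale conditions.

## 2. Preliminaries

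From now on $C=\mathbb R^m_-$, and inequalities between vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and $\mathbf B(x,r)$ the open ball. A map is *quadratic* if its components are polynomials of degree at most two.

Let $T_{x_0}d:=F'(x_0)d-C$. The *Robinson condition* at $x_0$ says that $T_{x_0}$ is surjective. It implies the weak-Robinson conditions of [13]. Write

$$\|T_{x_0}^{-1}y\|:=\min\{\|d\|:F'(x_0)d\le y\}.$$

For a multilinear map $A$, let $\|T_{x_0}^{-1}A\|$ be the supremum of $\|T_{x_0}^{-1}A(z_1,\dots,z_k)\|$ over unit vectors $z_i$. We use $L$ for a positive constant such that

$$\|T_{x_0}^{-1}(F'(x)-F'(x'))\|\le L\|x-x'\|\quad\text{for all }x,x'\in\mathbb R^v, \tag{2.1}$$

and we put

$$\xi:=\|T_{x_0}^{-1}(-F(x_0))\|,\qquad \gamma:=\sup_{k\ge2}\left\|\frac{T_{x_0}^{-1}F^{(k)}(x_0)}{k!}\right\|^{1/(k-1)}.$$

**Proposition 2.1** ([13]). *Suppose that the Robinson condition holds at $x_0$.*

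(i) *If (2.1) holds and $L\xi\le1/2$, then $\mathbf A(x_0)$ converges to a solution $x^*$, and $\|x^*-x_0\|\le(1-\sqrt{1-2L\xi})/L$.*

(ii) *If (2.1) holds and $L\xi\le4/9$, then $x_0$ is an approximate solution.*

(iii) *If $F$ is analytic on $\mathbf B(x_0,1/\gamma)$ and $\gamma\xi\le\alpha_0$, then $x_0$ is an approximate solution.*

Part (i) is [13, Theorem 5.3], and (iii) is [13, Theorem 5.10 and Proposition 5.12]. Part (ii) follows from [13, (4.3), (4.4), (5.3)], because the number $q_1$ there is at most $1/2$ when $L\xi\le4/9$.

**Lemma 2.2.** *Let $F$ be quadratic with $\|F_i''\|\le\chi$ for all $i$. Suppose that $F_i'(x_0)e\le-a<0$ for all $i$ and some unit vector $e$. Then the Robinson condition holds at $x_0$, (2.1) holds with $L=\chi/a$, and $\gamma\le L/2$.*

*Proof.* The vector $d=a^{-1}\|y\|_\infty e$ satisfies $F'(x_0)d\le y$. Hence $\|T_{x_0}^{-1}y\|\le\|y\|_\infty/a$, which gives all three assertions. □

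The next lemma is a form of the classical formulas for majorizing sequences [7, 18]. We need it with rational parameters. Put $q_k:=2^{-2^k}$, and consider the functions

$$\phi(a)=\frac49-a+\frac{a^2}2 \tag{2.2}$$

and, for $p>0$,

$$\phi(a)=\beta_p-a+\frac{c_pa^2}{1-a},\qquad \beta_p:=\frac{2p}{2p+3},\quad c_p:=\frac1{3p+2p^2}. \tag{2.3}$$

As $p$ increases to $(\sqrt{17}-3)/4$, we have $c_p\downarrow1$ and $\beta_p\to\alpha_0$.

**Lemma 2.3.** *For (2.2) and (2.3), the Newton sequence $\{a_k\}$ with $a_0=0$ increases to a simple zero $a^*$ of $\phi$. Its steps $\ell_k:=a_{k+1}-a_k$ satisfy*

$$\inf_k\frac{\ell_k}{q_k}>0,\qquad \inf_k\frac{\phi(a_k)}{q_k}>0,\qquad (1+q_k)\ell_k\le q_{k-1}\ell_{k-1}\quad(k\ge1). \tag{2.4}$$

*Proof.* The function $\phi$ is a positive multiple of $(a^*-a)(a^{**}-a)/(1-ga)$. Here $(a^*,a^{**},g)$ equals $(\frac23,\frac43,0)$ for (2.2) and $(\frac p{1+p},\frac{2p}{1+2p},1)$ for (2.3). Put

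$$\kappa:=\frac{1-ga^{**}}{1-ga^*}\in(\tfrac12,1],\qquad z(a):=\kappa\,\frac{a^*-a}{a^{**}-a}.$$

Direct computation gives $z(a-\phi(a)/\phi'(a))=z(a)^2$ and $z(0)=1/2$. Thus $z(a_k)=q_k$, and

$$\ell_k=\frac{(a^{**}-a^*)\,\kappa\, q_k(1-q_k)}{(\kappa-q_k)(\kappa-q_k^2)}.$$

This proves the convergence and the first bound. The second follows from $\phi(a_k)=|\phi'(a_k)|\ell_k\ge|\phi'(a^*)|\ell_k$. Finally, with $q=q_{k-1}$,

$$\frac{\ell_k}{\ell_{k-1}}=q(1+q)\frac{\kappa-q}{\kappa-q^4}\le q(1+q)\frac{1-q}{1-q^4}=\frac q{1+q^2}.\qquad\square$$

Fix a deterministic one-tape Turing machine $\mathcal M$ with a single halting state and an undecidable halting problem. Let $N(w)\le\infty$ be its number of moves on the input $w$. The set $\{w:N(w)=\infty\}$ is not recursively enumerable. By adding idle moves at the start, we may make every $N(w)$ exceed any prescribed number.

Number the states, the tape letters and an end marker $\#$ by $1,\dots,D$, giving the number $D$ to the halting state. A configuration is a pair of finite words $(\omega^1,\omega^2)$, each ending in $\#\#$. The word $\omega^1$ lists the state and then the tape to the left of the head, read leftwards. The word $\omega^2$ lists the tape from the head rightwards. A marker is read as a blank and is never removed.

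Let $J$ be a finite set of nonzero labels for the pairs $(\pi_j^1,\pi_j^2)$ of two-letter prefixes of nonhalting configurations. A move from a configuration with label $j$ replaces each prefix $\pi_j^\iota$ by a word $\rho_j^\iota$ of length at most four, which depends only on $j$ and $\iota$. Halting configurations receive the label $0$, and $J_0:=J\cup\{0\}$.

## 3. Switching systems and the simulation of a machine

Write points of $\mathbb R^v$ as $z=(z^0,z')\in\mathbb R\times\mathbb R^{v-1}$. For $0<\sigma\le1$ put

$$\nu(z):=z^0+\sigma\|z'\|_\infty,\qquad \mathcal K:=\{z:\nu(z)\le0\}.$$

The polar cone of $\mathcal K$ is $\mathcal K^\ominus=\{z:\|z'\|_1\le\sigma z^0\}$. Given homogeneous quadratic maps $Q_j:\mathbb R^v\to\mathbb R^v$, we call

$$\nu(x+Q_j(x))\le0\quad\text{for each }j\in J_0 \tag{3.1}$$

a *switching system*. Written out, it consists of $2(v-1)|J_0|$ quadratic inequalities $G_i(x)\le0$, with

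$$G_i(0)=0,\qquad \frac{\partial G_i}{\partial x^0}(0)=1. \tag{3.2}$$

**Lemma 3.1.** *Let $j\in J_0$, and let $Y$ be a compact subset of $\operatorname{int}\mathcal K^\ominus$ such that*

$$\nu(Q_j(y)-Q_i(y))<0\quad\text{for all }y\in Y\text{ and }i\ne j. \tag{3.3}$$

*Then, for all sufficiently small $t>0$ and uniformly in $y\in Y$, the algorithm for (3.1) maps $x=ty$ to*

$$x^+=(I+Q_j'(x))^{-1}Q_j(x)=t^2Q_j(y)+O(t^3). \tag{3.4}$$

*Moreover, $x^+$ maximizes the first coordinate on $x+\mathfrak D(x)$.*

*Proof.* Put $A_i:=I+Q_i'(x)=I+O(t)$. Since $Q_i'(x)x=2Q_i(x)$,

$$x+\mathfrak D(x)=\{z:A_iz-Q_i(x)\in\mathcal K\text{ for all }i\in J_0\}.$$

Define $x^+$ by (3.4). Then $A_jx^+-Q_j(x)=0$, while for $i\ne j$,

$$A_ix^+-Q_i(x)=t^2(Q_j(y)-Q_i(y))+O(t^3).$$

By (3.3) and compactness, $x^+\in x+\mathfrak D(x)$ for small $t$.

Let $n$ be either $(x-x^+)/t=y+O(t)$ or $(1,0,\dots,0)$. In both cases $A_j^{-T}n\in\mathcal K^\ominus$ for small $t$. If $z\in x+\mathfrak D(x)$, then $A_j(z-x^+)\in\mathcal K$, and so

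$$\langle n,z-x^+\rangle=\langle A_j^{-T}n,A_j(z-x^+)\rangle\le0.$$

The first choice of $n$ shows that $x^+$ is the projection of $x$ onto $x+\mathfrak D(x)$. The second gives the last assertion. □

We now code $\mathcal M$ in the plane. Let $B:=20D+1$. For a word $\omega=\omega_1\cdots\omega_l$ put $|\omega|:=l$ and $[\omega]:=\sum_i\omega_iB^{-i}$. The code of a configuration is $([\omega^1],[\omega^2])\in[1/B,1/20]^2$. For $j\in J$ let $o_j:=([\pi_j^1],[\pi_j^2])$, and define the cells

$$K_j:=\{y:\|y-o_j\|_\infty\le B^{-2}/10\},\qquad K_0:=\{y\in[0,1]^2:y^1\ge D/B\}.$$

All cells lie in $[0,1]^2$. In the maximum norm, distinct centers $o_j$ are at least $B^{-2}$ apart, and a configuration with label $j\in J$ has its code within $B^{-2}/20$ of $o_j$.

Define affine maps $f_j:\mathbb R^2\to\mathbb R^2$ by $f_0:=0$ and

$$f_j^\iota(y):=[\rho_j^\iota]+B^{2-|\rho_j^\iota|}\,(y^\iota-[\pi_j^\iota])\quad\text{for }j\in J,\ \iota=1,2.$$

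For $j\in J$, the map $f_j$ sends the code of a configuration with label $j$ to the code of its successor. The algorithm will reproduce these maps only approximately. The next lemma shows that the errors stay behind the end markers.

**Lemma 3.2.** *Let $j_0,j_1,\dots$ be the labels of the computation on $w$. Let $y_0$ be the code of its initial configuration, whose words have length at most $n$. Let $c\ge1$ and $0<t_0\le(40cB^{n+2})^{-1}$. Suppose that $l\le N(w)$ is finite and*

$$0<t_{k+1}\le ct_k^2,\qquad \|y_{k+1}-f_{j_k}(y_k)\|_\infty\le ct_k\quad\text{for }0\le k<l. \tag{3.5}$$

*Then $y_l\in K_{j_l}$.*

*Proof.* Let $(\omega_k^1,\omega_k^2)$ be the $k$th configuration, and put $E_k^\iota:=B^{|\omega_k^\iota|}(y_k^\iota-[\omega_k^\iota])$. The slope of $f_{j_k}^\iota$ is $B^{|\omega_k^\iota|-|\omega_{k+1}^\iota|}$. Therefore

$$|E_{k+1}^\iota-E_k^\iota|=B^{|\omega_{k+1}^\iota|}\,|y_{k+1}^\iota-f_{j_k}^\iota(y_k)|\le B^{n+2k+2}ct_k.$$

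Since $ct_0\le(2B^2)^{-1}$, we have $t_k\le t_0(2B^2)^{-k}$. As $E_0^\iota=0$, summation gives $|E_l^\iota|\le2cB^{n+2}t_0\le1/20$. Every word has length at least two, so $y_l$ is within $B^{-2}/20$ of the exact code. This proves the assertion if $j_l\in J$. If $j_l=0$, use $[\omega_l^1]\ge D/B+B^{-2}$. □

To select the correct map, introduce the affine functions

$$\lambda_j(y):=3+\|y-o_j\|^2-\|y\|^2\quad(j\in J),\qquad \lambda_0(y):=14(D-By^1)-1.$$

For $j\in J$ we have $1\le\lambda_j\le5$ on $[0,1]^2$. On $K_j$ we have $By^1\le D-\frac12$, and hence $\lambda_0\ge6$. On $K_0$ we have $\lambda_0\le-1$. If $i,j\in J$ are distinct and $y\in K_j$, then $\|y-o_i\|^2-\|y-o_j\|^2\ge(0.81-0.02)B^{-4}$. Altogether,

$$\lambda_i-\lambda_j\ge B^{-4}/2\quad\text{on }K_j,\quad\text{for all distinct }i,j\in J_0. \tag{3.6}$$

Fix a rational $\theta\in(0,1/4]$ such that $\theta\|\lambda_if_i\|_\infty\le B^{-4}/8$ on $[0,1]^2$ for all $i\in J_0$. For $x=(t,u)\in\mathbb R\times\mathbb R^2$ define

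$$Q_j(t,u):=t^2\lambda_j(y)\,\bigl(1,\theta f_j(y)\bigr),\qquad y=\frac u{\theta t}. \tag{3.7}$$

Each component is a product of two linear forms in $(t,u)$. Thus $Q_j$ extends to a homogeneous quadratic map with rational coefficients.

**Proposition 3.3.** *For each $\chi>0$ there are a quadratic map $G:\mathbb R^3\to\mathbb R^m$ with rational coefficients and a number $r_0\in(0,1)$ with the following properties.*

(i) *$G(0)=0$, $\|G_i''\|\le\chi$, and $\partial G_i/\partial t\ge1/2$ on $\mathbf B(0,r_0)$ for all $i$.*

(ii) *If $x=(t,0,0)$ and $x'=(t',0,0)$ with $-r_0<t\le t'\le t/2<0$, then $G(x)+G'(x)(x'-x)<0$. In particular, $G(x)<0$.*

(iii) *For each $\vartheta\in(0,r_0)$ there is a computable map $w\mapsto x_0(w)\in\mathbb Q^3$ such that, with $N=N(w)$, the iterates $x_k=(t_k,u_k)$ for $G\le0$ satisfy*

$$t_k>0\quad(k\le N),\qquad \|x_k\|\le\vartheta^{2^k}\quad(k\le N+1).$$

*If $N<\infty$, then $x_{N+1}=(t_{N+1},0,0)$ with $t_{N+1}<0$, and every point of $x_N+\mathfrak D(x_N)$ has first coordinate at most $t_{N+1}$.*

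*Proof.* We first ignore the bound $\chi$. Take the switching system with $\sigma=1$ and the maps (3.7). For small $r_0$, the rest of (i) follows from (3.2). So does (ii), since each component there equals $t'+O(t^2)$.

The compact set $Y_j:=\{(1,\theta y):y\in K_j\}$ lies in $\operatorname{int}\mathcal K^\ominus$, because $\|\theta y\|_1\le1/2$. On this set, (3.6) gives for $i\ne j$

$$\nu(Q_j-Q_i)=\lambda_j-\lambda_i+\theta\|\lambda_jf_j-\lambda_if_i\|_\infty\le-B^{-4}/4.$$

Hence Lemma 3.1 applies. It yields rational constants $\bar t>0$ and $c\ge2$ such that the following holds whenever $x=t(1,\theta y)$, $y\in K_j$ and $0<t\le\bar t$.

- If $j\in J$, then $\lambda_j(y)\in[1,5]$. So $x^+=t^+(1,\theta y^+)$ with $0<t^+\le ct^2$ and $\|y^+-f_j(y)\|_\infty\le ct$.
- If $j=0$, then $\lambda_0(y)\le-1$ and the last two components of $Q_0$ vanish identically. So (3.4) gives $x^+=(t^+,0,0)$ with $-ct^2\le t^+<0$.

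We may assume that $\vartheta$ is rational. With $y_0$ and $n$ as in Lemma 3.2, put

$$t_0:=\min\{\bar t,\ \vartheta/c,\ (40cB^{n+2})^{-1}\},\qquad x_0(w):=t_0(1,\theta y_0).$$

Induction with Lemma 3.2 shows that $x_k=t_k(1,\theta y_k)$ with $y_k\in K_{j_k}$ and $0<t_k\le\bar t$ for all $k\le N$. Also $\|x_k\|\le c|t_k|\le(ct_0)^{2^k}$ for $k\le N+1$. Together with the last assertion of Lemma 3.1, this proves (iii).

Finally, replace $G(x)$ by $\tau^{-1}G(\tau x)$ for a small rational $\tau\in(0,1)$. This multiplies the Hessians by $\tau$ and the orbits by $1/\tau$. Properties (i) and (ii) now hold in full, and (iii) follows by using $\tau\vartheta$ in place of $\vartheta$ above. □

The following lemma passes the halting signal to another inequality.

**Lemma 3.4.** *Let $G$ and $\{x_k\}$ be as in Proposition 3.3, and let $\kappa\in\mathbb R$. Let $\{a_k\}$ be a well-defined Newton sequence of a scalar function $\psi$, with $\psi(a_k)>0$ for all $k$. Consider the system*

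$$G(x)\le0,\qquad -t-b\le0,\qquad \psi(a)+\kappa b^2\le0 \tag{3.8}$$

*in $(x,a,b)\in\mathbb R^5$, with initial point $(x_0(w),a_0,0)$. Its $k$th iterate is $(x_k,a_k,0)$ for $k\le N$. If $N<\infty$, the next iterate is $(x_{N+1},a_{N+1},-t_{N+1})$.*

*Proof.* At $b=0$ the linearization of the last inequality involves only $a$, and its shortest step leads to $a_{k+1}$. The shortest step allowed by $G$ leads to $x_{k+1}$. If $k<N$, then $t_{k+1}>0$, so $b$ need not move. If $k=N$, every admissible new point has $b\ge-t\ge-t_{N+1}>0$ by Proposition 3.3(iii). The stated point therefore minimizes the displacements in $x$, $a$ and $b$ simultaneously. □

## 4. Undecidability inside the convergence criteria

Let $F$ be quadratic with $F(0)=0$, and suppose that $F'(0)e<0$ for some $e$. By Lemma 2.2, the Robinson condition and (2.1) hold with one constant $L$ at all $x_0$ near $0$. Moreover, $L\xi\to0$ and $\gamma\xi\to0$ as $x_0\to0$. Thus every $x_0$ near $0$ satisfies all the criteria of Proposition 2.1. We write $x^*(x_0)$ for the limit of $\mathbf A(x_0)$.

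**Theorem 4.1.** *There is a quadratic map $F:\mathbb R^3\to\mathbb R^m$ with rational coefficients, with $F(0)=0$ and $F'(0)e<0$ for some $e$, such that for every sufficiently small $r>0$ each of the following properties of $x_0\in\mathbb Q^3\cap\mathbf B(0,r)$ is undecidable:*

(a) *$\mathbf A(x_0)$ terminates;*

(b) *$F(x^*(x_0))<0$;*

(c) *$x^*(x_0)\ne0$.*

*Furthermore, no total computable function of $x_0$ bounds the number of steps in the terminating runs.*

*Proof.* Take $F=G$ from Proposition 3.3, with $\vartheta<\min\{r,r_0\}$. If $N(w)=\infty$, then $x_k\to0$ and $x_k\ne0$ for all $k$, so (a), (b) and (c) all fail for $x_0(w)$. If $N(w)<\infty$, then $F(x_{N+1})<0$ by Proposition 3.3(ii), so all three hold. Deciding any of them would decide the halting problem of $\mathcal M$. A terminating run from $x_0(w)$ has $N(w)+1$ steps, so a computable bound would decide that problem too. □

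Undecidability persists for the convex feasibility problem, at the cost of one more variable.

**Theorem 4.2.** *There is a map $F:\mathbb R^4\to\mathbb R^m$ with convex quadratic components and rational coefficients, with $F(0)=0$ and $F(e)<0$ for some $e$, such that for every sufficiently small $r>0$ the set*

$$\{x_0\in\mathbb Q^4\cap\mathbf B(0,r):x^*(x_0)=0\}$$

*is not recursively enumerable.*

*Proof.* Let $Q_j=(Q_j^0,Q_j^1,Q_j^2)$ be given by (3.7). Choose a rational $\Lambda\ge1$ such that $\Lambda\|x\|^2+Q_j^0(x)+sQ_j^\iota(x)$ is convex on $\mathbb R^3$ for all $j$, $\iota$ and $|s|\le1$. Let $\sigma\in(0,1/(2\Lambda))$ be rational. For $X=(X^0,x)\in\mathbb R\times\mathbb R^3$ put

$$\tilde Q_j(X):=\bigl(\Lambda\|x\|^2+Q_j^0(x),\ \sigma^2Q_j(x)\bigr)\quad(j\in J),$$

$$\tilde Q_0(X):=\bigl(\Lambda\|x\|^2+Q_0^0(x),\ Q_0(x)\bigr).$$

Let $F\le0$ be the switching system defined by $\sigma$ and the $\tilde Q_j$. Its components are convex, and they all equal $-1$ at $e=(-1,0,0,0)$.

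Let $Z:=[\sigma^{-2},(1+2\Lambda)\sigma^{-2}]$ and $Y_j:=\{(\zeta,1,\theta y):\zeta\in Z,\ y\in K_j\}$. Since $\|(1,\theta y)\|_1\le3/2<\sigma\zeta$, we have $Y_j\subset\operatorname{int}\mathcal K^\ominus$. By (3.6), $\nu(\tilde Q_j-\tilde Q_i)\le-B^{-4}/2+O(\sigma)$ on $Y_j$ for $i\ne j$. Fix $\sigma$ so small that this is negative. Then Lemma 3.1 applies to every $Y_j$.

Let $X=t(\zeta,1,\theta y)\in tY_j$ with $j\in J$, and put $g:=1+\theta^2\|y\|^2\in[1,9/8]$. For small $t$, the successor of $X$ is $t^+(\zeta^+,1,\theta y^+)$, where

$$t^+=\sigma^2\lambda_j(y)t^2+O(t^3),\qquad y^+=f_j(y)+O(t),\qquad \zeta^+=\sigma^{-2}\Bigl(1+\frac{\Lambda g}{\lambda_j(y)}\Bigr)+O(t).$$

Since $\Lambda g/\lambda_j(y)\in[\Lambda/5,9\Lambda/8]$, we have $\zeta^+\in Z$, and (3.5) holds with a fixed $c$.

Start at $X_0(w):=t_0(\sigma^{-2},1,\theta y_0)$. Here $t_0$ is the smaller of the bound in Lemma 3.2 and a sufficiently small rational constant. By induction, $X_k\in t_kY_{j_k}$ for all $k\le N(w)$. If $N(w)=\infty$, it follows that $X_k\to0$.

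Suppose that $N=N(w)<\infty$. Then $X:=X_{N+1}=t_N^2V+O(t_N^3)$, where

$$V=(\Lambda g+\lambda_0(y),\ \lambda_0(y),\ 0,\ 0),\qquad y=y_N\in K_0.$$

We have $\|V'\|_1\ge1>2\Lambda\sigma\ge\sigma V^0$. So $V$ lies in a fixed compact set disjoint from $\mathcal K^\ominus$. Now $d(V,\mathcal K)=\|V\|$ holds only for $V\in\mathcal K^\ominus$. Hence there is a fixed $\delta>0$ such that $d(X,\mathcal K)\le(1-2\delta)\|X\|$ when $t_0$ is small.

The projection of $X$ onto $\mathcal K$ violates the inequalities linearized at $X$ by $O(\|X\|^2)$. By (3.2), a shift of that order in the direction $e$ removes the violation. Thus the step from $X$ has length $\xi\le(1-\delta)\|X\|$. Proposition 2.1(i), applied at $X$, gives

$$\|x^*(X)-X\|\le\xi+O(\xi^2)<\|X\|.$$

So the limit is not $0$. We have shown that $x^*(X_0(w))=0$ if and only if $N(w)=\infty$. □

**Remark 4.3.** Since $x^*(0)=0$, no algorithm decides whether two rational points certified by Proposition 2.1 have the same limit. This contrasts with the case of square equations [6]. The active set at the limit cannot be computed either: near the origin, all inequalities of a switching system are active only at $0$.

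## 5. Applications

We now show that the conclusions of Proposition 2.1 become undecidable as soon as its constants are exceeded.

### 5.1. Kantorovich's type condition

The first lemma says that every orbit of every quadratic system is the tail of an orbit that almost satisfies the Kantorovich criterion. No regularity of the given system is assumed.

**Lemma 5.1.** *Let $H:\mathbb R^n\to\mathbb R^l$ be quadratic and $U\subset\mathbb R^n$ bounded. Let $\kappa=2^{-K}$ with an integer $K\ge1$. Choose $\delta>0$ such that $\delta\|H_i''\|\le2$ and $\delta H_i\le\kappa^2/4$ on $U$ for all $i$. Let $F(s,\rho,z)$ have the components*

$$s^2-\rho^2,\qquad (s+\kappa)^2-\rho^2+\kappa(\kappa-\rho),\qquad (s+\kappa/2)^2+\delta H_i(z)\quad(1\le i\le l).$$

*Then the following assertions hold for each initial point $(-1,0,z_0)$ with $z_0\in U$.*

(i) *The Robinson condition holds, (2.1) holds with $L=1/(1-\kappa)$, and $\xi=1/2$.*

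(ii) *The iterate with index $K+1$ is $(-\kappa/2,\kappa,z_0)$. From then on $(s,\rho)$ is constant and $z$ follows $\mathbf A(z_0)$ for $H\le0$. One algorithm breaks down if and only if the other does.*

*Proof.* Consider a point $(s,0,z_0)$ with $s=-2^{-k}$ and $0\le k\le K$. The first linearized inequality says that $d_s\ge-s/2$. At $d_s=-s/2$, the linearization of $(s+c)^2$ has the value $c(s+c)$. Hence the last $l$ linearized inequalities hold with $d_z=0$, because $\frac\kappa2(s+\frac\kappa2)\le-\kappa^2/4$.

If $k<K$, the second inequality holds with $d_\rho=0$, its linearization being $\kappa(s+2\kappa)\le0$. The step is then $(-s/2,0,0)$. If $k=K$, the second linearized inequality reads $d_\rho\ge\kappa$, and the step is $(\kappa/2,\kappa,0)$.

At $(s,\rho)=(-\kappa/2,\kappa)$ the first two components are negative. The other linearized inequalities reduce to $H(z)+H'(z)d_z\le0$. This proves (ii), and the first step shows that $\xi=1/2$.

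Finally, every component has a Hessian of norm at most $2$, and its $s$-derivative at the initial point is at most $-2(1-\kappa)$. Lemma 2.2 gives the rest of (i). □

**Theorem 5.2.** *Let $\varepsilon>0$ and $v\in\{5,7\}$. There are a quadratic map $F:\mathbb R^v\to\mathbb R^m$ with rational coefficients, a constant $L$, and a computable family of initial points in $\mathbb Q^v$ indexed by the inputs $w$, with the following properties. At each of these points the Robinson condition and (2.1) hold, and $L\xi<1/2+\varepsilon$. Moreover:*

(i) *For $v=5$, the algorithm converges to a solution if $N(w)=\infty$, and it breaks down otherwise.*

(ii) *For $v=7$, the algorithm never breaks down. It converges to a solution if $N(w)<\infty$, and it has two cluster points otherwise.*

*Proof.* We apply Lemma 5.1 with $K$ large and $\delta$ rational. It suffices to produce the stated behavior in $v-2$ variables from a bounded family of initial points. Let $G$ and $x_0(w)$ be as in Proposition 3.3.

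(i) Append the inequality $-t\le0$ to $G\le0$. This does not affect the steps with $k<N(w)$, because $t_{k+1}>0$. If $N(w)=\infty$, the iterates converge to the solution $0$. If $N=N(w)<\infty$, the linearization of $G$ at $x_N$ forces $t\le t_{N+1}<0$, so the algorithm breaks down.

(ii) Use (3.8) with $\psi(a)=a^2+3$, $\kappa=-1$ and $a_0=1$. Then $a_k=(-1)^k$. If $N(w)=\infty$, Lemma 3.4 gives the two cluster points $(0,\pm1,0)$.

If $N=N(w)<\infty$, the iterate with index $N+1$ satisfies $G(x)<0$ and $b=-t>0$. The shortest step for the last inequality alone is

$$(a,b)\mapsto\bigl((1-\mu)a,\ (1+\mu)b\bigr),\qquad \mu=\frac{\max\{a^2-b^2+3,\,0\}}{2(a^2+b^2)}.$$

It does not decrease $b$. Hence, with $x$ fixed, it is the step for the whole system at all later times.

Suppose that $\sum\mu_k=\infty$. Then $b_k\to\infty$, so eventually $\mu_k\le1/2$ and $|a_k|$ is nonincreasing. But then $\mu_k=0$ for large $k$, a contradiction. Therefore $\sum\mu_k<\infty$, and $(a_k,b_k)$ converges. Since $\mu_k\to0$, the limit satisfies $a^2-b^2+3\le0$. □

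### 5.2. Smale's condition

**Theorem 5.3.** *Let $\varepsilon>0$. There are a system $F\le0$ in five variables with rational coefficients and a computable family of rational initial points $X_0(w)$, each satisfying the Robinson condition, such that*

$$X_0(w)\text{ is an approximate solution}\iff N(w)=\infty.$$

*The system can be chosen in either of the following forms.*

(i) *$F$ is quadratic, and (2.1) holds with $L\xi<4/9+\varepsilon$ for all $w$.*

(ii) *One component of $F$ is a rational function and the others are quadratic. For all $w$, we have $\gamma\xi<\alpha_0+\varepsilon$, and $F$ is analytic on a half-space containing $\mathbf B(X_0(w),1/\gamma)$ and all the iterates.*

*Proof.* Let $\phi$ be (2.2) in case (i). In case (ii), let $\phi$ be (2.3) with a rational $p$ such that $c_p\ge1$ and $c_p\beta_p<\alpha_0+\varepsilon$. We use the system

$$G(x)\le0,\qquad -t-b\le0,\qquad \phi(a)+b^2/2\le0, \tag{5.1}$$

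with $X_0(w):=(x_0(w),0,0)$. The numbers $a_k$ and $\ell_k$ are those of Lemma 2.3.

*Step 1: an auxiliary map.* For $(a,z)$ near $(a^*,0)$ put

$$R:=\phi(a)+\frac z2,\qquad \mu:=\frac R{\phi'(a)^2+z/2},\qquad a^+:=a-\mu\phi'(a),\qquad z^+:=z\Bigl(1-\frac\mu2\Bigr)^2. \tag{5.2}$$

By Taylor's formula, the new value of $R$ is

$$R^+=\mu^2\Bigl(\phi'(a)^2\int_0^1(1-\tau)\,\phi''\bigl(a-\tau\mu\phi'(a)\bigr)\,\mathrm d\tau+\frac z8\Bigr).$$

Since $\phi'(a^*)\ne0$, the pair $(R,z)$ is a local coordinate system. Since $\phi''(a^*)>0$, we can write $R^+=R^2A(R,z)$ with $A$ smooth and positive near $(0,0)$.

Choose $M\ge1$ and then a small $e_0\in(0,1/(16M)]$ such that the following hold on the square $[0,e_0]^2$: both partial derivatives of $\ln A$ are bounded in absolute value by $M$, $RA\le1/2$, $\mu\le1$, and $(a^+,z^+)$ stays in the coordinate neighborhood. The square is then invariant under (5.2).

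*Step 2: choice of the data.* Add idle moves to $\mathcal M$ so that, for all $w$ with $N=N(w)$ finite, we have $N\ge1$ and $\phi(a_{N+1})\le e_0/2$. Take $G$ from Proposition 3.3 with a small $\chi$. By (2.4), we can then take $\vartheta$ so small that

$$2\vartheta^{2^k}\le\min\{q_k\ell_k,\ \phi(a_k)\}\quad\text{for all }k\ge0. \tag{5.3}$$

Write $y=(y_G,y_1,y_2)$ according to the three groups in (5.1). The choice

$$d_t=-2\|y_G\|_\infty,\qquad d_u=0,\qquad d_a=|y_2|,\qquad d_b=|y_1|+2\|y_G\|_\infty$$

satisfies $F'(X_0)d\le y$. Hence the Robinson condition holds, and

$$\|T_{X_0}^{-1}y\|\le4\|y_G\|_\infty+|y_1|+|y_2|.$$

In case (i) this gives (2.1) with $L=1+4\chi$. In case (ii) we have $\phi^{(k)}(0)/k!=c_p$ for $k\ge2$, so $1\le\gamma\le c_p+2\chi$. The half-space in that case is $\{a<1\}$. By Lemma 3.4, $\xi\le\phi(0)+2\vartheta$. The required bounds on $L\xi$ and $\gamma\xi$ follow when $\chi$ and $\vartheta$ are small.

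*Step 3: the case $N(w)=\infty$.* The iterates $(x_k,a_k,0)$ converge to the solution $(0,a^*,0)$. By (5.3) and (2.4),

$$\|d_k\|\le\ell_k+2\vartheta^{2^k}\le(1+q_k)\ell_k\le q_{k-1}\ell_{k-1}\le q_{k-1}\|d_{k-1}\|.$$

This is (1.3).

*Step 4: the case $N=N(w)<\infty$.* By Lemma 3.4, the iterate with index $N+1$ has $u=0$, $a=a_{N+1}$ and $b=-t>0$. Put $z:=b^2$. By (5.3), $0<z_{N+1}\le\phi(a_{N+1})\le e_0/2$, so $(R_{N+1},z_{N+1})\in[0,e_0]^2$.

Consider any point with $u=0$, $0<b=-t<r_0$ and $(R,z)\in[0,e_0]^2$. We claim that the step there is

$$d_t=\mu b/2,\qquad d_u=0,\qquad d_a=-\mu\phi'(a),\qquad d_b=-\mu b/2.$$

Indeed, this vector satisfies the last two linearized inequalities of (5.1) with equality. It satisfies the others by Proposition 3.3(ii), since $\mu\le1$. Moreover, $-d$ is the combination of the gradients of the last two inequalities with the nonnegative multipliers $\mu b/2$ and $\mu$. This proves the claim. All later iterates therefore have the same form and obey (5.2).

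Compare them with the undisturbed Newton sequence, for which $\phi(a_{k+1})=\phi(a_k)^2A(\phi(a_k),0)$. Let $S_k:=\ln(R_k/\phi(a_k))$. Then

$$S_{N+1}=\ln\Bigl(1+\frac{z_{N+1}}{2\phi(a_{N+1})}\Bigr)\ge\frac{z_{N+1}}{4\phi(a_{N+1})}\ge8Mz_{N+1}>0.$$

Suppose that $S_k\ge8Mz_{N+1}$. We have $0\le R_k-\phi(a_k)\le R_kS_k\le e_0S_k$ and $z_k\le z_{N+1}$. Hence

$$S_{k+1}\ge2S_k-M\bigl(R_k-\phi(a_k)\bigr)-Mz_k\ge\Bigl(2-\frac1{16}-\frac18\Bigr)S_k.$$

By induction, $S_k\to\infty$. The length $\|d_k\|$ is at least a fixed positive multiple of $R_k$, so (2.4) gives $\|d_k\|/q_k\to\infty$. On the other hand, (1.3) would imply $\|d_k\|\le2q_k\|d_0\|$. Thus $X_0(w)$ is not an approximate solution. □

Call a *verifiable criterion* for a property any algorithm that takes rational data $(F,x_0)$ and accepts only data having that property. It may use $F$ in any way, may compute any finite number of iterates, and may run forever when it does not accept.

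**Corollary 5.4.** *Let $\varepsilon>0$.*

(i) *Every verifiable criterion for convergence to a solution fails to accept infinitely many convergent initial points of the five-variable system in Theorem 5.2, all with $L\xi<1/2+\varepsilon$.*

(ii) *Every verifiable criterion for approximate solutions fails to accept infinitely many approximate solutions of the system in Theorem 5.3(ii), all with $\gamma\xi<\alpha_0+\varepsilon$.*

*Proof.* If only finitely many points of the constructed family were missed, we could add them to the criterion and so enumerate $\{w:N(w)=\infty\}$. □

We close with some comments on the scope of these results.

**Remark 5.5.** (a) Let $h$ be convex with $\operatorname{argmin}h=\mathbb R^m_-$. Whenever $\mathbf A(x_0)$ does not break down, it coincides with the Gauss-Newton method $\mathbf A(1,+\infty,x_0)$ of [13] for (1.2); see [13, Remark 2.1(c)]. Theorems 4.1, 4.2, 5.2(ii) and 5.3 therefore hold for that method too. We make no claim for steps that are only approximately of least norm.

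(b) The results do not exclude better sufficient conditions, or modified methods that terminate by design, such as [14]. They concern exact properties of the iteration. In particular, the approximate solutions in Theorem 5.3 converge at precisely the borderline rate allowed by (1.3).

(c) The number $m$ of inequalities is fixed in each theorem, but it depends on the size of $\mathcal M$. We do not know whether Theorem 4.1 holds in two variables.
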